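# THREE CLASSES OF CONVERGENCE OF THE RECURSIVE RADIAL BASIS FUNCTION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which output distributions a recursive radial basis function (RRBF) net learns, in mean integrated absolute error, however the input is coupled to the output. The centers and weights are the training pairs. The radial function is nonincreasing, compactly supported, left continuous and continuous at zero. The receptive fields are arbitrary deterministic ellipsoids that shrink and have infinite total volume. We prove that there are only three possible answers: all integrable distributions, exactly those with $E|Y|\log^+|Y|<\infty$, or only point masses. For radial functions that either jump at the edge of their support or are Hölder continuous, we characterize geometrically the families of diagonal receptive fields that exclude the last case. With the window function and widths $h^{a_1},\dots,h^{a_d}$, it is excluded for every such sequence of fields if and only if $\max a_k\le 2\min a_k$.

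## 1. INTRODUCTION

A normalized radial basis function (RBF) net averages its output weights according to the distances between the input and the centers. Xu, Krzyżak and Yuille [17] related these nets to kernel regression. Suppose that all $n$ nodes share one spherical receptive field of width $h_n$, with $h_n\to0$ and $nh_n^d\to\infty$. Then the mean integrated absolute error (MIAE) tends to zero whenever $E|Y|<\infty$, see Devroye and Wagner [4]. The proof rests on the domination condition of Stone [14]. Recently Györfi, Pestov, Walk and Weiss [9] studied how higher moments of $Y$ can compensate for weaker domination in nearest neighbor regression.

In a recursive net each node keeps its own field. For scalar widths, Devroye and Wagner [5] proved $L_1$ convergence for bounded outputs and inputs with a density. Greblicki and Pawlak [7] gave necessary and sufficient conditions for pointwise consistency. Györfi, Kohler and Walk [8] proved universal $L_2$ consistency for decreasing widths, and Walk [16] studied strong pointwise consistency for integrable outputs. Mazurek, Krzyżak and Cichocki [10] gave each node its own diagonal matrix. They stated MIAE convergence under $E|Y|<\infty$, assuming that the average volume of the fields is comparable to the volume of the field formed from the smallest axes.

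In the present paper we drop this comparability and ask what the net can still learn. For arbitrary positive definite matrices, under conditions (2) and (3) below, the learnable output distributions form one of three classes (Theorem 1). No choice of fields leads to an intermediate condition such as $E|Y|\log\log(e+|Y|)<\infty$. Also, a net that learns one nonconstant output distribution learns all those with $E|Y|\log^+|Y|<\infty$. For two broad classes of radial functions we then determine which families of diagonal fields can produce a net that learns only constants (Theorem 2).

Our tools come from potential theory. The weak maximum principle goes back to Ugaheri [15]. The variational argument (7) is classical, see Fuglede [6], and the weak type inequality in Lemma 1(c) is that of Quinn and Verbitsky [12]. The role of $L\log L$ is analogous to its role for maximal functions in Blackwell and Dubins [3] and Stein [13], although MIAE involves no supremum over $n$. Iterating finite configurations to defeat local averaging is an idea from differentiation theory, see Preiss [11].

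The closest geometric result is due to Aimar and Forzani [1]. They showed that the sets $\sum_k|x_k/h^{a_k}|^p<1$ have the Besicovitch covering property if and only if $p\ge\max a_k/\min a_k$. Our threshold 2 is theirs for $p=2$. Corollary 1 gives a criterion for the related intersection property (see Aldaz [2]) for every family of ellipsoids with axes parallel to the coordinate axes.

## 2. RRBF NETS AND THEIR POTENTIALS

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $E|Y|<\infty$. Let $\mu$ be the distribution of $X$ and $R(x)=E\{Y|X=x\}$. For deterministic positive definite matrices $\Sigma_i$ put

$$q_i(x)=x^t\Sigma_i^{-1}x,\qquad K_i(x)=K(q_i(x)),\qquad F_i=\{q_i\le1\}.$$

The RRBF net of [10] is

$$f_n(x)=\frac{\sum_{i=1}^nY_iK_i(x-X_i)}{\sum_{i=1}^nK_i(x-X_i)},\qquad 0/0=0.\tag{1}$$

Throughout the paper $K:[0,\infty)\to[0,1]$ satisfies

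$$\begin{gathered}K\text{ is nonincreasing, left continuous, and continuous at }0,\\ K>0\text{ on }[0,1),\qquad K=0\text{ on }(1,\infty).\end{gathered}\tag{2}$$

A *schedule* is a sequence $(\Sigma_i)$ such that

$$\|\Sigma_i\|\to0,\qquad V_n=\sum_{i=1}^n\sqrt{\det\Sigma_i}\to\infty.\tag{3}$$

Of the two performance indices in [10] we use the generalization index

$$\mathrm{MIAE}_n=E|f_n(X)-R(X)|.$$

An integrable distribution on $\mathbb R$ is *learnable* if $\mathrm{MIAE}_n\to0$ for every pair $(X,Y)$ in which $Y$ has this distribution.

The net is governed by the kernel $L_n=\sum_{i\le n}K_i$. By (3), all $F_i$ lie in one ball $B_0$, and for every $r>0$ there is $m(r)<\infty$ such that

$$L_n(x)\le m(r)\quad\text{for all }n\text{ and all }|x|\ge r.\tag{4}$$

All measures below are finite and nonnegative, and $|\nu|$ denotes total mass. For a finite sum $L$ of kernels $K_i$, write $L*\nu(x)=\int L(x-y)\,\nu(dy)$. We use two classes of measures.

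- The measure $\nu$ is *feasible* if it has finite support and $L*\nu\le1$ on that support.
- The measure $\nu$ is *admissible* if $\int_A\int_AL(x-y)\,\nu(dx)\nu(dy)\le\nu(A)$ for every Borel set $A$.

Define

$$H(L)=\sup_{\nu\text{ feasible}}\int L\,d\nu,\qquad S(L)=\sup_{\nu\text{ admissible}}\int L\,d\nu,\tag{5}$$

and put $H_n=H(L_n)$, $S_n=S(L_n)$. Both classes are translation invariant, so these constants bound $L*\nu$ everywhere. Thus $H(L)$ is the constant in the weak maximum principle.

Directly from the definitions, $1\le H(L)\le S(L)$ and $H(L+L')\le H(L)+H(L')$. Neither constant changes when $L$ is multiplied by a positive number.

## 3. CONVERGENCE CLASSES OF RRBF NETS

The first theorem lists everything that can happen to net (1).

**Theorem 1 (RRBF trichotomy)** *Assume (2) and (3). Exactly one of the following holds.*

*I. $\sup S_n<\infty$. Then every integrable distribution is learnable.*

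*II. $\sup H_n<\infty=\sup S_n$. Then a distribution is learnable if and only if $E|Y|\log^+|Y|<\infty$. Every other integrable $Y$ can be coupled with a bounded $X$ so that $\limsup\mathrm{MIAE}_n=\infty$.*

*III. $\sup H_n=\infty$. Then the learnable distributions are exactly the point masses. Moreover, for every $\epsilon\in(0,1)$ there are a bounded $X$ and a $\{0,1\}$-valued $Y$ with $EY\le\epsilon$ and $\limsup Ef_n(X)=1$.*

We speak of schedules of type I, II and III. In the last example the Bayes risk is at most $\epsilon$, while the error probability of the classifier $I_{\{f_n>1/2\}}$ has upper limit at least $1-\epsilon$.

We now turn to diagonal fields, $\Sigma_i=\mathrm{diag}(\sigma_{i1}^2,\dots,\sigma_{id}^2)$. A *dictionary* is a set $\mathcal F\subset(0,\infty)^d$ of width vectors that contains arbitrarily small vectors. It is *safe* if no schedule with all $\sigma_i\in\mathcal F$ is of type III. Repetitions in a schedule are allowed.

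Take $\sigma_1,\dots,\sigma_J\in\mathcal F$ and coordinates $k\ne l$. Write $\alpha_i=\sigma_{ik}$ and $\beta_i=\sigma_{il}$, and suppose that $\alpha_{i+1}\le\alpha_i/2$ for all $i<J$. We call this sequence

- a *flat ladder* if $\beta_j\ge\beta_i/2$ for all $i<j$;
- a *parabolic ladder* if $(\beta_j/\beta_i)^2\ge\alpha_{i+1}/\alpha_i$ for all $i<j$.

The dictionary *has long ladders* of a given kind if, for all $J$ and $r>0$, it contains one of length $J$ whose members have norm less than $r$.

**Theorem 2 (safe diagonal fields)** *Assume (2), and let $\mathcal F$ be a dictionary.*

*(a) If $K(1)>0$, then $\mathcal F$ is safe if and only if it does not have long parabolic ladders.*

*(b) If $K$ is Hölder continuous on $[0,\infty)$, then $\mathcal F$ is safe if and only if it does not have long flat ladders.*

*(c) Every safe dictionary contains a schedule of type II. Hence the distributions learnable under all its schedules are exactly those with $E|Y|\log^+|Y|<\infty$.*

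Part (a) covers the window and the truncated Gaussian. Part (b) covers the triangular, Epanechnikov and biweight functions. The proof of (a) also gives a purely geometric statement.

**Corollary 1 (Besicovitch intersection property)** *For any $\mathcal F\subset(0,\infty)^d$ the following are equivalent.*

*(i) The parabolic ladders in $\mathcal F$ have bounded length.*

*(ii) There is a bound on the size of any collection of closed axis-parallel ellipsoids, with semi-axis vectors in $\mathcal F$, that have a common point while none contains the center of another.*

## 4. PROOFS

The letter $C$ denotes constants depending only on $d$ and $K$. When $n$ is fixed we write $L,H,S$ for $L_n,H_n,S_n$, and we put $N=\sum_{i\le n}I_{F_i}$.

### 4.1. Estimates for potentials

Tile $\mathbb R^d$ by the images $\Delta$ under $\Sigma_i^{1/2}$ of half-open cubes of side $1/(2\sqrt d)$. Two points of one tile satisfy $q_i(x-y)\le1/4$. For $x$ in a given tile, the points $y$ with $q_i(x-y)\le4$ lie in at most $C$ tiles. Using $2ab\le a^2+b^2$, we get for every measure $\rho$

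$$\iint K_i\Big(\frac{x-y}2\Big)d\rho\,d\rho\le C\sum_\Delta\rho(\Delta)^2\le\frac C{K(1/4)}\iint K_i(x-y)\,d\rho\,d\rho.\tag{6}$$

Next, for every finite set $A$ and function $g\ge0$ on $A$, there is a measure $\rho$ on $A$ with

$$L*\rho\ge g\ \text{ on }A,\qquad L*\rho=g\ \text{ on }\operatorname{supp}\rho.\tag{7}$$

Indeed, $2\int g\,d\rho-\int L*\rho\,d\rho$ attains its maximum over measures on $A$, because $L\ge0$ and $L(0)>0$. The first order conditions at the maximum are (7).

**Lemma 1 (potentials)** *Let $\rho,\lambda$ be measures, let $\nu$ be admissible, and let $t>0$.*

*(a) If $w$ is bounded and $0\le w\le1/(L*\rho)$, then $w\rho$ is admissible.*

*(b) For every ball $B$ we have $\nu(B)\le C_B/V_n$, with $C_B$ independent of $n$ and $\nu$. In particular, each $S_n$ is finite.*

*(c) $\rho\{L*\lambda>t\,L*\rho\}\le H|\lambda|/t$.*

*(d) We have*

$$\nu\{L*\lambda\ge t\}\le\frac{4H|\lambda|}t,\qquad \nu\{N*\lambda\ge t\}\le\frac{CH|\lambda|}t,\qquad \int N*\lambda\,d\nu\le CS|\lambda|.$$

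*Proof.* (a) Use $2w(x)w(y)\le w(x)^2+w(y)^2$ and symmetry. The double integral over $A\times A$ is then at most $\int_Aw^2\,L*\rho\,d\rho\le\int_Aw\,d\rho$.

(b) The tiles have uniformly bounded diameters, so $B$ meets $O(1/\sqrt{\det\Sigma_i})$ tiles of the $i$-th tiling. Apply the second inequality of (6) to $\nu|_B$, use the Cauchy–Schwarz inequality, and sum over $i$. This gives $\nu(B)\ge V_n\nu(B)^2/C_B$. Finally $\int L\,d\nu\le n\nu(B_0)$.

(c) First let $\rho$ have finite support, and let $A$ be the set of its support points at which $L*\lambda>tL*\rho$. Take $\omega$ from (7) with $g=1$. It is feasible, so

$$\rho(A)\le\int L*\omega\,d\rho=\int L*\rho\,d\omega\le\frac1t\int L*\lambda\,d\omega=\frac1t\int L*\omega\,d\lambda\le\frac{H|\lambda|}t.$$

In general we may assume $|\rho|=1$. Let $\rho_M$ be the empirical measure of a sample $Z_1,\dots,Z_M$ from $\rho$. Taking expectations in the finite case gives

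$$P\{L*\lambda(Z_1)>tL*\rho_M(Z_1)\}\le H|\lambda|/t.$$

Since $L*\rho_M(Z_1)\to L*\rho(Z_1)$ almost surely, Fatou's lemma yields (c).

(d) Let $A=\{L*\lambda\ge t\}$ and $\rho=\nu|_A$. By admissibility and Markov's inequality, $L*\rho<2$ on at least half of the mass of $\rho$. There $L*\lambda>(t/2)L*\rho$, so (c) gives the first bound.

Let $\nu',\lambda'$ be the images of $\nu,\lambda$ under $x\mapsto x/2$. By (6), $\nu'/C$ is admissible. Also $N*\lambda(x)\le L*\lambda'(x/2)/K(1/4)$. The second bound now follows from the first, and the third from (5). ∎

By (a) and (b), $\int_B\min(1,1/(L_n*\mu))\,d\mu\to0$ for every ball $B$. Therefore

$$L_n*\mu\uparrow\infty\quad\mu\text{-almost everywhere}.\tag{8}$$

### 4.2. Convergence

Let $D=D(x)$ be the denominator of (1). Put $D_i=D-K_i(x-X_i)$ and $W_{ni}(x)=K_i(x-X_i)/D$. The mean of $D$ is $\ell=L*\mu(x)$, which is positive on the support of $\mu$. Its variance is at most $\ell$.

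**Lemma 2 (weights)** *If $0\le g\le1$ and $p=\int g\,d\mu$, then*

$$E\sum_{i\le n}W_{ni}(X)g(X_i)\le C\min\{S_np,\ H_np\log(e/p)\}.$$

*Proof.* Put $\lambda=g\mu$ and $w(x)=\min(1,1/\ell)$, and fix $x$ with $\ell>0$. The event $D\ge\ell/2$ contributes at most $2L*\lambda(x)/\ell$ to the expectation.

We have $P\{D<\ell/2+1\}\le16w$, by Chebyshev's inequality if $\ell\ge4$ and trivially otherwise. So the event $D<\ell/2$ contributes at most $16w$. Since $D_i$ is independent of $X_i$, it also contributes at most

$$\sum_iE\{I_{F_i}(x-X_i)g(X_i)\}\,P\{D_i<\ell/2\}\le16w\,N*\lambda(x).$$

Hence the quantity to be bounded is at most

$$2\int\frac{L*\lambda}{L*\mu}\,d\mu+16\int\min(1,N*\lambda)\,w\,d\mu.$$

The measure $w\mu$ is admissible and has mass at most 1. The functions $L*\lambda/L*\mu$ and $\min(1,N*\lambda)$ are at most 1. By Lemma 1(c) and (d), each integral is at most

$$\int_0^1\min(1,CHp/t)\,dt\le CHp\log(e/p).$$

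The second integral is also at most $CSp$, by Lemma 1(d). The first is at most $Sp$: apply (5) to the admissible measure $\min(M,1/(L*\mu))\,\mu$ and let $M\to\infty$. ∎

*Proof of the convergence statements in Theorem 1.* By (8) and Chebyshev's inequality, $P\{D(X)=0\}\to0$. So point masses are always learnable.

Assume $\sup H_n<\infty$, and first let $Y$ be bounded. Put $R_n=L_n*(R\mu)/L_n*\mu$. The numerator and denominator of (1) have variances $O(\ell)$. By (8), $f_n(x)-R_n(x)\to0$ in probability for almost all $x$.

If $R$ is bounded and continuous, then $R_n\to R$ almost everywhere by (4) and (8). For general bounded $R$, approximate it in $L_1(\mu)$ by a bounded continuous function and apply Lemma 1(c) to the absolute difference. This gives $R_n\to R$ in $\mu$-measure. By bounded convergence, $\mathrm{MIAE}_n\to0$.

For unbounded $Y$, truncate at $\pm M$. The remainder has absolute value $\int_M^\infty I_{\{|Y|>t\}}\,dt$. Put $p(t)=P\{|Y|>t\}$ and apply Lemma 2 to $g(x)=P\{|Y|>t\mid X=x\}$. The remainder adds to the error at most

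$$C\int_M^\infty\min\{S_np(t),\ H_np(t)\log(e/p(t))\}\,dt.$$

In case I this tends to zero as $M\to\infty$, uniformly in $n$. The same holds in case II when $E|Y|\log^+|Y|<\infty$, because $p\log(e/p)\le(p+t^{-2})\log(et^2)$ for $p\le1\le t$. ∎

For the converse statements we need a lower bound. Suppose that $Y\ge0$ whenever $L(x-X)>0$. Since $D\le1+D_i$, independence and Jensen's inequality give

$$Ef_n(x)\ge\frac{E\{YL(x-X)\}}{1+L*\mu(x)}.\tag{9}$$

### 4.3. Divergence in case II

The next lemma explains why there are no intermediate classes. However slowly $S_n$ grows, the influence of an atom can be made proportional to the logarithm of the mass placed around it.

**Lemma 3 (logarithmic amplification)** *Suppose $H_n\le\bar H$ for all $n$. Let $u\ge1$ be an integer and let $T>0$. Whenever $S_n$ is sufficiently large, there is a measure $\rho$ concentrated on $\{L_n\ge T\}$ such that*

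$$|\rho|\le3(3/2)^u,\qquad\int\frac{L_n}{T+L_n*(\delta_0+\rho)}\,d\rho\ge\frac u{76}.$$

*Proof.* Define

$$s(t)=\sup_{\nu\text{ admissible}}\int_{\{L\ge t\}}L\,d\nu.$$

This function is nonincreasing and vanishes for $t>L(0)$. Put $a=8\bar H\ge8$. Lemma 1(d) with $\lambda=\delta_0$ gives $s(t)\le s(2t)+a$. Lemma 1(b) gives $s(T)\ge S_n-TC_{B_0}/V_1$, so we may assume $s(T)\ge a^{u+1}$.

For $j=0,\dots,u$, let $t_j$ be the largest of the numbers $T,2T,4T,\dots$ with $s(t_j)\ge a^{j+1}$. Then $s(t_j)\le2a^{j+1}$. Consequently $s(t_{j-1})\le s(t_j)/4$ and $t_j\le t_{j-1}/2$.

For each $j\ge1$ take an admissible measure that attains at least $3/4$ of the supremum $s(t_j)$. Restrict it to $\{t_j\le L<t_{j-1}\}$, divide it by $s(t_j)$, and call the result $\nu_j$. Put $d\pi_j=L\,d\nu_j$. Then

$$\tfrac12\le|\pi_j|\le1,\qquad|\nu_j|\le1/t_j,\qquad L*\nu_j\le2\ \text{ everywhere}.$$

To see the last bound, split $L*\nu_j(z)$ according to whether $L(x-z)\ge t_j$. That part is at most 1, by the definition of $s(t_j)$ and translation invariance. The other part is at most $t_j|\nu_j|\le1$.

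For $k>j$, symmetry gives

$$\int L*\nu_j\,d\pi_k\le t_{k-1}\int L*\nu_k\,d\nu_j\le\frac{2t_{k-1}}{t_j}\le4\cdot2^{j-k}.$$

Let $b=3/2$, $\rho=\sum_{j=1}^ub^j\pi_j$ and $G=T+L*(\delta_0+\rho)$. Then $|\rho|\le3b^u$, and

$$\int G\,d\nu_j=T|\nu_j|+\int L*\nu_j\,d(\delta_0+\rho)\le1+2\sum_{k=0}^jb^k+4\sum_{k>j}b^k2^{j-k}\le19b^j.$$

By the Cauchy–Schwarz inequality,

$$\int\frac LG\,d\pi_j\ge\frac{|\pi_j|^2}{\int G\,d\nu_j}\ge\frac1{76b^j}.$$

Multiply by $b^j$ and sum over $j$. ∎

*Proof of the rest of case II.* Let $E|Y|<\infty=E|Y|\log^+|Y|$, and put $p_j=P\{2^j\le Y<2^{j+1}\}$. After changing the sign of $Y$ if necessary, $\sum_{j\ge1}j2^jp_j=\infty$. Since $\sum2^jp_j<\infty$, we can choose $j_0\ge1$ with

$$\sum_{j\ge j_0}3(3/2)^jp_j\le P\{0<Y<2^{j_0}\}.\tag{10}$$

Below we use only indices $j\ge j_0$ with $p_j>0$. Choose disjoint balls $B(z_j,2r_j)$ inside the unit ball, and put $T_j=(1+m(r_j))/p_j$.

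Split the indices into finite sets $A_k$ with $\sum_{j\in A_k}j2^jp_j\ge k$. Choose $n_1<n_2<\dots$ so that Lemma 3 applies at $n_k$, with $u=j$ and $T=T_j$, for every $j\in A_k$. Call the resulting measures $\rho_j$. By (4), $\rho_j$ is concentrated on $\{|x|<r_j\}$.

Now couple $X$ with $Y$ as follows.

1. On $\{2^j\le Y<2^{j+1}\}$ put $X=z_j$.
2. Using independent randomization on $\{0<Y<2^{j_0}\}$, let $X$ fill out the measures $p_j\rho_j$ translated by $z_j$. There is enough probability by (10).
3. In all remaining cases put $X$ at one point so distant that it contributes nothing to the net on the unit ball.

Let $j\in A_k$, $L=L_{n_k}$ and $|x|<r_j$. The mass outside $B(z_j,2r_j)$ contributes at most $m(r_j)$ to $L*\mu(z_j+x)$. So (9) gives

$$Ef_{n_k}(z_j+x)\ge\frac{2^jL(x)}{T_j+L*(\delta_0+\rho_j)(x)}.$$

Integrate against $p_j\rho_j$ and sum over $j\in A_k$. We obtain $E|f_{n_k}(X)|\ge k/76$. Since $E|R(X)|<\infty$, it follows that $\mathrm{MIAE}_{n_k}\to\infty$. ∎

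### 4.4. Failure in case III

**Lemma 4 (a dominant atom)** *Suppose $\sup H_n=\infty$, and let $M,T>0$. There are arbitrarily large $n$ for which one can find a finitely supported probability measure $\rho$ and $\tau>0$ such that, for all $x\in\operatorname{supp}\rho$ and $|z|\le2\tau$,*

$$L_n(x)\ge T,\qquad L_n(x+z)\ge L_n(x)/2,\qquad L_n*\rho(x+z)\le2L_n(x)/M.$$

*Proof.* Take $n$ large with $H_n>M+1$ and $TC_{B_0}/V_n\le1$. Choose a feasible $\nu$ with $\int L\,d\nu\ge M+1$. Let $\rho_0$ be given by (7) with $A=\operatorname{supp}\nu$ and $g=L$. Then

$$|\rho_0|\ge\int L*\nu\,d\rho_0=\int L*\rho_0\,d\nu\ge M+1.$$

On the support of $\rho_0$ we have $L=L*\rho_0>0$. So $\rho_0/L$ is admissible and concentrated on $B_0$, and Lemma 1(b) gives $\rho_0\{L<T\}\le1$. Restrict $\rho_0$ to $\{L\ge T\}$ and normalize. The resulting $\rho$ satisfies $L\ge T$ and $L*\rho\le L/M$ on its support.

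Now dilate $\rho$ by a factor $\theta<1$ close to 1. By monotonicity and left continuity of $K$, the new measure satisfies $L\ge T$ and $L*\rho\le3L/(2M)$ on its support. The function $K$ has countably many discontinuities, none of them at 0. So we may choose $\theta$ to make $L$ continuous at all the new support points and at all their differences. Any sufficiently small $\tau$ then works. ∎

*Proof of the rest of case III.* Put $\epsilon_k=\epsilon2^{-k}$. We construct independent pairs $(\chi_k,\xi_k)$. With probability $\epsilon_k$ the pair equals $(1,0)$. Otherwise $\chi_k=0$ and $\xi_k$ is drawn from a measure $\rho_k$, which we choose inductively, starting with $\tau_0=1$.

The sum $U_k=\sum_{j<k}\xi_j$ takes finitely many values. Let $p_k$ be the least of their probabilities. Choose $r_k\le\tau_{k-1}/2$ so that distinct values are at least $5r_k$ apart. Apply Lemma 4 with

$$M=k/\epsilon_k,\qquad T=\frac{k(1+m(r_k))}{p_k\epsilon_k}$$

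to get $n_k>n_{k-1}$, $\rho_k$ and $\tau_k\le r_k$. By (4), $|\xi_k|<r_k$. Hence $\sum_{j>k}|\xi_j|\le\tau_k$.

Put $X=\sum_k\xi_k$ and $Z=\max_k\chi_k$, so that $0<EZ\le\epsilon$. Fix a realization with $\chi_k=0$, and let $L=L_{n_k}$. Let primes denote an independent copy, and put $w=P'\{U_k'=U_k\}\ge p_k$. The event $\{U_k'=U_k,\ \chi_k'=1\}$ gives

$$E'\{Z'L(X-X')\}\ge w\epsilon_kL(\xi_k)/2.$$

If $U_k'\ne U_k$, then $|X-X'|\ge r_k$. If $Z'=0$, then $\chi_k'=0$. Therefore

$$1+E'\{(1-Z')L(X-X')\}\le1+m(r_k)+\frac{2wL(\xi_k)}M\le\frac{3w\epsilon_kL(\xi_k)}k.$$

Let $g_n$ be the net trained on the output $Z$. By (9),

$$Eg_{n_k}(X)\ge\frac{1-\epsilon_k}{1+6/k}\to1.$$

This is the binary example.

Finally, let $Y$ have any nonconstant integrable distribution. Couple it so that its upper quantiles correspond to $Z=1$, and so that it is independent of $X$ given $Z$. Then $E\{Y|Z\}=b+cZ$ with $c>0$. Since $P\{D(X)>0\}\ge Eg_n(X)$,

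$$Ef_{n_k}(X)=b\,P\{D(X)>0\}+c\,Eg_{n_k}(X)\to b+c.$$

But $ER(X)\le b+c\epsilon$, so this distribution is not learnable. The proof of Theorem 1 is complete. ∎

### 4.5. Sufficiency in Theorem 2

A schedule contains only finitely many fields above any given size, and $H$ is subadditive. So we may assume that all ladders of the relevant kind in $\mathcal F$ have bounded length. We must bound $\int L\,d\nu$ for feasible $\nu$, uniformly in $n$.

*Part (a).* Consider pairs $(x,F_i)$ with $x\in F_i\cap\operatorname{supp}\nu$. Say that a point $y$ *serves* such a pair if $x-y\in F_i$. Repeatedly select a pair not served by any previously selected point, with $F_i$ of least volume. The process stops after some number $J$ of steps.

On the support of $\nu$ we then have $N(x)\le\sum_yN(x-y)$, where $y$ runs over the selected points. Since $K(1)N\le L\le N$, it follows that $\int L\,d\nu\le J/K(1)$.

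Renumber the selected pairs in reverse order. They satisfy

$$x_i\in F_i,\qquad x_i-x_j\notin F_i\ \ (i<j),\qquad\operatorname{vol}F_1\ge\operatorname{vol}F_2\ge\cdots.\tag{11}$$

It remains to show that a sufficiently long sequence (11) contains a parabolic ladder of any prescribed length. We pass to subsequences freely.

By Ramsey's theorem we may assume that each coordinate $k$ is *falling*, *steady* or *rising*. This means that the ratios $\sigma_{jk}/\sigma_{ik}$, $i<j$, are all below $1/2$, all in $[1/2,2]$, or all above 2.

Suppose no coordinate is falling. If the length exceeds $d$, the volume ordering excludes rising coordinates. Then $x_i\in2F_1$ and $x_i-x_j\notin F_1/2$. Comparing volumes bounds the length by $9^d$.

Suppose one coordinate is falling and another is not. Then the sequence is a flat ladder, and keeping every second term gives a parabolic ladder.

Suppose all coordinates are falling. Put $\eta=1/(4d^2)$, and thin the sequence so that $F_j\subset\eta F_i$ for $i<j$. By (11), $q_i(x_i)\ge1/4$ except possibly for the last term, which we discard. By pigeonholing and reflection we may assume that all $x_i$ have nonnegative coordinates, and that for one fixed $k$

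$$x_{ik}\ge\frac{\alpha_i}{2\sqrt d}\quad\text{for all }i,\qquad\text{where }\alpha_i=\sigma_{ik}.$$

For $i<j$, (11) gives

$$0<q_i(x_i-x_j)-q_i(x_i)=\sum_l\frac{x_{jl}(x_{jl}-2x_{il})}{\sigma_{il}^2}.$$

Since $x_{jk}\le\eta\alpha_i\le x_{ik}$, the term $l=k$ is at most $-\alpha_j/(4d\alpha_i)$. Hence some term with $l\ne k$ is at least $\eta\alpha_j/\alpha_i$. By Ramsey's theorem we may use the same $l$ for all pairs. Then $x_{il}$ increases with $i$. With $\beta_i=\sigma_{il}$ we get, for $j\ge i+2$,

$$\Big(\frac{\beta_j}{\beta_i}\Big)^2\ge\frac{x_{jl}^2}{\beta_i^2}\ge\frac{x_{i+1,l}^2}{\beta_i^2}\ge\eta\,\frac{\alpha_{i+1}}{\alpha_i}\ge\frac{\alpha_{i+2}}{\alpha_i}.$$

Keeping every second term again gives a parabolic ladder. ∎

*Part (b).* Assign to $\sigma$ the *cell* $(\lfloor\log_2\sigma_k\rfloor)_{k\le d}\in\mathbb Z^d$. Order the cells by strict inequality in all coordinates.

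By Ramsey's theorem, a large antichain contains a long sequence in which each coordinate is constant or strictly monotone. After reversing it if necessary, one coordinate strictly decreases and another is nondecreasing. Representatives of every second cell then form a flat ladder. So antichains have bounded size.

By Dilworth's theorem, the cells occurring in $L$ split into a bounded number of chains. By subadditivity of $H$ it suffices to treat one chain $c^0<c^1<\cdots$.

Let $n_s$ be the number of terms of $L$ with cell $c^s$. Their fields lie in the box

$$\Pi_s=\{x:|x_k|\le2^{c^s_k+1}\text{ for all }k\}.$$

This box splits into $C$ pieces within each of which $L(x-y)\ge n_sK(1/4)$. Feasibility gives $n_s\nu(\Pi_s)\le C$.

We may assume that some box has positive mass. Let $\Pi_{s_0}$ be the first one, and take a support point $y$ in it. If $K_i$ has cell $c^s$ with $s\ge s_0$, then $|q_i(x)-q_i(x-y)|\le C2^{s_0-s}$ on $\Pi_s$. With $\gamma$ the Hölder exponent of $K$, it follows that

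$$K_i(x)\le K_i(x-y)+C2^{-\gamma(s-s_0)}I_{\Pi_s}(x).$$

Terms with $s<s_0$ have integral zero. Thus

$$\int L\,d\nu\le L*\nu(y)+C\sum_{s\ge s_0}2^{-\gamma(s-s_0)}n_s\nu(\Pi_s)\le C.\qquad∎$$

### 4.6. Necessity in Theorem 2, and part (c)

Call a finite sum $\Lambda$ of kernels with fields from $\mathcal F$ a *block*. If $\nu$ is feasible for $\Lambda$, then $\nu/(M+n|\nu|)$ is feasible for $L_n+M\Lambda$. The same holds for admissibility. Hence

$$\liminf_{M\to\infty}H(L_n+M\Lambda)\ge H(\Lambda),\qquad\liminf_{M\to\infty}S(L_n+M\Lambda)\ge S(\Lambda).$$

Suppose there are blocks with arbitrarily small fields and arbitrarily large $H$. Appending sufficiently many copies of successive blocks gives a schedule with $\sup H_n=\infty$. The same applies to $S$. So it suffices to construct such blocks.

*The common construction.* Take a ladder of length $J$ in coordinates $k,l$. Put

$$Q=J+1,\qquad\eta=\frac1{16Q^2},\qquad\Lambda=\sum_{m=1}^JQ^mK_m.$$

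Suppose that numbers $y_i>0$, $e_i=(y_i/\beta_i)^2$ and $u_i$ satisfy

$$u_i-e_i\ge\tfrac12,\qquad u_i+e_i\le1,\qquad\alpha_{i+1}\le\eta e_i\alpha_i.\tag{12}$$

Let $\Gamma_i$ be the segment on which

$$\alpha_i\sqrt{u_i-e_i}\le x_k\le\alpha_i\sqrt{u_i},\qquad x_l=y_i,$$

and all other coordinates vanish. Its length is at least $\alpha_ie_i/2$. Let $\lambda_i$ be the uniform distribution on an equally spaced grid in $\Gamma_i$. For a fine enough grid and all $m>i$,

$$K_m*\lambda_i\le\frac{8\alpha_m}{\alpha_ie_i}\le8\eta^{m-i}\quad\text{everywhere}.$$

Put $\nu=\sum_iQ^{-i}\lambda_i$. Then $\int\Lambda\,d\nu\ge\sum_iK(u_i+e_i)$. At a point of $\Gamma_j$ we estimate $\Lambda*\nu=\sum_{i,m}Q^{m-i}K_m*\lambda_i$ as follows.

- The terms with $m<i$ sum to at most $J/(Q-1)=1$.
- The terms with $m>i$ sum to at most $8J\sum_{r\ge1}(Q\eta)^r\le1$.
- The term $m=i=j$ is at most 1.
- The terms $m=i>j$ vanish, since the $k$-th coordinates differ by at least $\alpha_j/\sqrt2-\alpha_i>\alpha_i$.
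- For $m=i<j$, the $k$-th coordinate contributes at least $u_i-e_i-2\alpha_j/\alpha_i\ge u_i-2e_i$ to $q_i$. So the term is at most $\kappa_{ij}=K\big(u_i-2e_i+(y_j-y_i)^2/\beta_i^2\big)$.

Consequently

$$H(\Lambda)\ge\frac{\sum_iK(u_i+e_i)}{3+\max_j\sum_{i<j}\kappa_{ij}}.\tag{13}$$

*Part (a).* Keep widely and equally spaced terms of a long parabolic ladder. Since $\alpha$ at least halves at each step, this gives a ladder of length $J$ with

$$\alpha_{i+1}/\alpha_i\le\eta\,16^{-J}\min_{j\ge i}(\beta_j/\beta_i)^2.$$

Put $y_i=4^{i-J-1}\min_{j\ge i}\beta_j$ and $u_i=1-e_i$. Then (12) holds. For $j>i$ we have $y_j-y_i\ge3y_i$, so $\kappa_{ij}\le K(1+6e_i)=0$. By (13), $H(\Lambda)\ge JK(1)/3$. ∎

*Proof of Corollary 1.* Use the construction of part (a) with $K=I_{[0,1]}$, and choose one point $x_i\in\Gamma_i$ for each $i$. The computations above show that $x_i\in F_i$ and $x_i-x_j\notin F_i$ for all $i\ne j$. So the ellipsoids $x_i+F_i$ all contain 0, and none contains another center. Thus (ii) implies (i).

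Conversely, translate a collection as in (ii) so that its common point is 0, and order it by volume. It then satisfies (11), so Section 4.5 shows that (i) implies (ii). ∎

*Part (b).* Fix an integer $G$ and put $b_{G+1}=1/2$. For $g=G,\dots,1$ put $v_g=1-b_{g+1}^2/32$. By continuity of $K$, choose $0<b_g\le b_{g+1}/10$ so small that

$$K(v_g-2b_g^2)\le2w_g,\qquad\text{where }w_g=K(v_g+b_g^2)>0.$$

Let $J=\sum_g\lceil1/w_g\rceil$. Take a flat ladder of length $J$, thinned so that $\alpha_{i+1}\le\eta b_1^2\alpha_i$. Divide it into consecutive groups of sizes $\lceil1/w_g\rceil$. For $i$ in group $g$ put $u_i=v_g$ and $y_i=b_g\beta_i$. Then (12) holds, and the numerator of (13) is at least $G$.

If $j$ lies in a later group than $i$, then $y_j-y_i\ge0.4\,b_{g+1}\beta_i$. The argument of $K$ in $\kappa_{ij}$ is then at least

$$1+(0.16-0.02-1/32)\,b_{g+1}^2>1,$$

so $\kappa_{ij}=0$. For fixed $j$ in group $g$, the terms from the same group sum to at most $2w_g\lceil1/w_g\rceil\le4$. Thus $H(\Lambda)\ge G/7$. ∎

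*Part (c).* Choose $J$ arbitrarily small members of $\mathcal F$ whose first coordinates satisfy $\alpha_{i+1}\le\alpha_i/8$. Let $\lambda_i$ be uniform on the segment $[\alpha_i/4,\alpha_i/2]$ of the first axis. Put $\Lambda=\sum_m4^mK_m$ and $\rho=\sum_i2^{-i}\lambda_i$.

Everywhere $K_m*\lambda_i\le\min(1,8^{1+i-m})$. On the $j$-th segment, $K_m*\lambda_i=0$ when both $m$ and $i$ exceed $j$. So on that segment

$$K_m*\rho\le C2^{-m}\quad(m\le j),\qquad K_m*\rho\le C2^{-j}8^{j-m}\quad(m>j).$$

Summing gives $\Lambda*\rho\le C2^j$ there. By Lemma 1(a), $C^{-1}\sum_j4^{-j}\lambda_j$ is admissible. Since $\Lambda\ge4^jK(1/4)$ on the $j$-th segment, $S(\Lambda)\ge JK(1/4)/C$.

Thus some schedule from $\mathcal F$ has $\sup S_n=\infty$. If $\mathcal F$ is safe, this schedule is of type II. ∎

## 5. EXAMPLES

*Comparable fields.* Let the fields be diagonal, and put $\underline\sigma_k=\min_{i\le n}\sigma_{ik}$. An admissible measure gives mass at most $C/n$ to each box with sides $\underline\sigma_k/(2\sqrt d)$. Covering each $F_i$ by such boxes yields

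$$S_n\le C\,\frac{\sum_{i\le n}\prod_k\sigma_{ik}}{n\prod_k\underline\sigma_k}.$$

So schedules satisfying the ratio condition of [10] are of type I.

*Widths with different exponents.* Such widths are natural when the smoothness of $R$ varies with the coordinate.

**Corollary 2 (anisotropy threshold)** *Assume (2), and let $\mathcal F=\{(h^{a_1},\dots,h^{a_d}):0<h<1\}$ with all $a_k>0$. If $K$ is Hölder continuous on $[0,\infty)$, then $\mathcal F$ is safe. If $K(1)>0$, then $\mathcal F$ is safe if and only if $\max a_k\le2\min a_k$. When it is unsafe, it contains a type III schedule with $h_n$ nonincreasing and $n\prod_k\sigma_{nk}\to\infty$.*

*Proof.* Write $h_i=2^{-t_i}$. A ladder requires $t_{i+1}-t_i\ge1/a_k$. Flatness requires $a_l(t_J-t_1)\le1$, which bounds $J$. The parabolic condition is

$$2a_l(t_J-t_i)\le a_k(t_{i+1}-t_i)\quad\text{for all }i<J.$$

If $a_k\le2a_l$, this forces $J\le2$. If $a_k>2a_l$, the choice $t_i=t^*-A(1-2a_l/a_k)^i$, with $A$ and then $t^*$ large, gives long parabolic ladders. Now apply Theorem 2.

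For the last claim, take each ladder in Section 4.6 below all the previous ones, and list the repeated fields in ladder order. Repeat the $s$-th block so often that the number of nodes exceeds $s/\prod_k\sigma_k$ for every $\sigma$ in the next block. ∎

For instance, with widths $(h,h^3)$ an Epanechnikov net learns every distribution with $E|Y|\log^+|Y|<\infty$, under every schedule. A window net with the same fields may learn only constants.

*Sparse dictionaries.* Restrict $h$ in Corollary 2 to the values $2^{-2^s}$, $s\ge1$. In a ladder we then have $t_J\ge2^{J-2}t_2$, so the parabolic condition at $i=1$ bounds $J$. This dictionary is safe for the window function whatever the exponents. So large eccentricity alone does not cause failure.

## 6. CONCLUSIONS

Under (2) and (3), the output distributions learnable by an RRBF net are all integrable distributions, the class $L\log L$, or the point masses, and all three cases occur. For diagonal fields, and radial functions that jump at the edge or are Hölder continuous, ladders in two coordinates decide whether a dictionary admits the last case.

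For a single general schedule our criterion is the variational one in (5). We have not obtained a geometric criterion for rotated fields or for the remaining radial functions satisfying (2). Radial functions with unbounded support, including the untruncated Gaussian, are not covered.
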